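# On Recovering Poisson Rates from Expected Wasserstein Distances: A Threshold at the Reference Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected Wasserstein distance between the first $N$ events of two independent Poisson processes responds to differences in both rate and support. We ask whether its exact values for all $N$ determine a time-varying rate on $[0,\infty)$ when the other process is a known reference. The answer depends on which process is faster. Against a constant reference rate, every continuous positive rate that converges to a smaller positive limit shares all these values with a continuum of other rates. In contrast, if the reference rate is bounded away from zero, a process whose cumulative rate eventually exceeds that of the reference by a fixed factor greater than one is determined uniquely, including its support. We also settle the case of equal constant rates. Consequently, a constant rate $\lambda_2$ is determined among all rates by its distances from a constant reference $\lambda_1$ if and only if $\lambda_2\ge\lambda_1$, although the distances themselves are symmetric in the two rates.

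## 1 Introduction

On the line, optimal transport between two samples of equal size matches their points in order. For spike trains, the Wasserstein distance is therefore an average of time differences between corresponding spikes. It is natural to ask how much of the underlying firing rate survives in these differences.

Jang et al. (2026) studied this question for Poisson processes. For constant rates, with or without a shift of the support, they obtained the expected distances in closed form and interpreted them as an encoding of rate and support differences. For time-varying rates they gave an integral representation and anticipated a similar encoding where the integral is tractable. The strongest form of such a statement would be that the expected distances *determine* the rate function once the other process is known.

We show how far this strengthening holds. It is true for every train that is faster in the long run than a reference whose rate is bounded away from zero (Proposition 3.1). It is false, against a constant reference, for every continuous positive rate with a smaller positive limit. For each such rate we construct families of arbitrarily large dimension whose expected Wasserstein distances agree exactly at every sample size (Proposition 3.2). Equal constant rates fall on the identifiable side (Proposition 3.3).

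Earlier work mainly evaluates or minimizes these expectations. Kranakis (2014) and Kapelko (2015) computed moments of spike distances for equal constant rates. Bellemare et al. (2017) and Jang and Noh (2026) showed that minimizing an expected sample Wasserstein loss can select the wrong parameter, and the latter proposed a correction. Our counterexamples concern a different obstruction, since no function of the expected distances to the reference can separate them.

The closest inverse problem we know concerns record values, which have the law of Poisson arrival times. The means $\mathbb E[y_k]$ of the arrival times determine the process if $y_1$ has a finite moment of some order greater than one. Papadatos (2023) treats this through the Stieltjes moment problem. We also begin with a moment problem, but the absolute value in the transport cost leaves a nonlinear integral equation to solve. To our knowledge, neither uniqueness nor nonuniqueness was previously known for that equation.

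Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Complete proofs are in Appendix A.

## 2 Background

A *rate* is a locally integrable function $[0,\infty)\to[0,\infty)$ with infinite integral. Rates that agree almost everywhere are identified. Consider independent Poisson processes with rates $\mu$ (the reference) and $\nu$, and with spikes $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$. The empirical measures of their first $N$ spikes have expected 1-Wasserstein distance

$$
\mathbb E[W(\hat\mu_N,\hat\nu_N)]=\frac1N\sum_{k=1}^N d_k,\qquad d_k=\mathbb E|x_k-y_k|. \tag{1}
$$

We call the sequence (1), over all $N\ge1$, the *profile* of $\nu$ against $\mu$. Knowing the profile is equivalent to knowing every $d_k$. The rate $\nu$ is *identifiable against $\mu$* if no other rate has the same profile. No further restriction is placed on the competing rates.

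For constant rates $\lambda_1$ and $\lambda_2$, Jang et al. (2026) proved that

$$
d_k=\frac{\lambda_1+\lambda_2}{\lambda_1\lambda_2}\,\mathbb E|B-k|,\qquad B\sim\mathrm{Bin}\Big(2k,\frac{\lambda_1}{\lambda_1+\lambda_2}\Big). \tag{2}
$$

In general, let $m(t)=\int_0^t\mu$ and $n(t)=\int_0^t\nu$, with inverses $a(u)=\inf\{t:m(t)\ge u\}$ and $b(v)=\inf\{t:n(t)\ge v\}$. The function $b$, known almost everywhere, determines $\nu$. The time-change formula used by Jang et al. reads

$$
d_k=\frac1{(k-1)!^2}\int_0^\infty\!\!\int_0^\infty|a(u)-b(v)|\,(uv)^{k-1}e^{-u-v}\,du\,dv .
$$

The index $k$ enters the integrand only through a power of $\tau=uv$. Hence

$$
d_k=\frac1{(k-1)!^2}\int_0^\infty\tau^{k-1}\Psi_b(\tau)\,d\tau,\qquad
\Psi_b(\tau)=\int_0^\infty|a(\tau/v)-b(v)|\,e^{-\tau/v-v}\,\frac{dv}v. \tag{3}
$$

**Lemma 2.1.** *Suppose that $\mu$ is bounded below by a positive constant and that $b(v)=O(v)$ as $v\to\infty$. A rate with inverse cumulative rate $\tilde b$ has the same profile as $\nu$ if and only if $\Psi_{\tilde b}=\Psi_b$ everywhere on $(0,\infty)$.*

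**Proof.** See Appendix A.1. $\square$

## 3 Rate and Support Recovery from Expected Wasserstein Distances

### 3.1 Trains Faster than the Reference

**Proposition 3.1.** *Let $\mu$ be bounded below by a positive constant. Every rate $\nu$ satisfying*

$$
\liminf_{t\to\infty}\frac{n(t)}{m(t)}>1
$$

*is identifiable against $\mu$.*

**Proof.** See Appendix A.2. $\square$

The rate $\nu$ may be discontinuous, start late, or vanish on intervals. The proof constructs a positive measure $\Omega$ for which $b$ is the unique minimizer of $g\mapsto\int\Psi_g\,d\Omega$. This amounts to making $b(v)$ a conditional median for almost every $v$. The speed condition ensures that the minimum is finite.

### 3.2 Trains Slower than the Reference

For slower trains, uniqueness itself fails.

**Proposition 3.2.** *Let $\mu\equiv\lambda_1$. Let $\nu$ be continuous and positive on $[0,\infty)$, with $\nu(t)\to\lambda_2\in(0,\lambda_1)$. For every $q\ge1$ there are pairwise distinct rates $\nu_\theta$, indexed by a ball around $0$ in $\mathbb R^q$, with the following properties.*

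1. *All $\nu_\theta$ have the same profile against $\mu$, and $\nu_0=\nu$.*
2. *Each $\nu_\theta$ is continuous on $(0,\infty)$, lies between two positive constants, and tends to $\lambda_2$.*
3. *The cumulative rates depend continuously on $\theta$, and $\sup_{t>0}|\nu_\theta(t)-\nu(t)|\to0$ as $\theta\to0$.*

**Proof.** See Appendix A.3. $\square$

After a change of variables, the linearization of $\Psi_{\tilde b}=\Psi_b$ is a compact perturbation of a Wiener–Hopf equation. Its symbol contains the error function, whose complex zeros produce solutions of growth $e^{O(\sqrt t)}$. Returning to the original variables multiplies these solutions by an exponential factor, which decays when $\lambda_2<\lambda_1$. This decay allows us to pass to exact solutions of the nonlinear equation.

### 3.3 The Threshold Case

**Proposition 3.3.** *A constant rate $\lambda>0$ is identifiable against the constant reference $\lambda$.*

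**Proof.** See Appendix A.4. $\square$

The three propositions completely classify the constant-rate model behind (2).

**Corollary 3.4.** *Let $\lambda_1,\lambda_2>0$. The constant rate $\lambda_2$ is identifiable against the constant reference $\lambda_1$ if and only if $\lambda_2\ge\lambda_1$.*

## 4 Examples

**Exchanging the two trains.** Consider the sequence (2) for the rates $1$ and $2$. If one train is known to have rate $1$, this sequence forces the other to have constant rate $2$. If one train is known to have rate $2$, the same sequence is produced by a continuum of nonconstant rates for the other.

**The sign of a rate difference.** To leading order, $d_k$ equals $k|1/\lambda_1-1/\lambda_2|$ for distinct constant rates (Jang et al. 2026). Against the reference $1$, this term does not distinguish rate $2$ from rate $2/3$. By Proposition 3.1, however, no modulation of the slower train can reproduce the full profile of the faster one.

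**Choosing a reference.** Suppose that every train under study satisfies $\liminf n(t)/t\ge\lambda_*>0$. Any constant reference rate below $\lambda_*$ makes the profile injective on this class. Onset times, silent intervals and pointwise rates are then all determined, up to null sets.

## 5 Conclusion

Expected finite-sample Wasserstein distances can encode an entire rate function, and whether they do depends on the reference. For constant rates, the boundary lies exactly at equality of the two rates.

These results concern exact expectations at all sample sizes and give no error bounds for recovery from finitely many noisy values. We have not classified time-varying rates with $n(t)/m(t)\to1$, or references that start later than the unknown train.

## Appendix A. Derivations and Proofs

The positive constants $c,C$ may change between occurrences. We write $f\asymp g$ when $cg\le f\le Cg$.

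### A.1 Proof of Lemma 2.1

Equality of the transforms implies equality of the profiles by (3).

For the converse, note that $a$ is a continuous increasing bijection of $[0,\infty)$ with $a(u)\le Cu$. Thus $d_k=O(k)$, and

$$
\int_0^\infty\cosh(\sqrt\tau)\,\Psi_b(\tau)\,d\tau=\sum_{j\ge0}\frac{j!^2}{(2j)!}\,d_{j+1}<\infty .
$$

The symmetrized image of $\Psi_b(\tau)d\tau$ under $\tau\mapsto\pm\sqrt\tau$ has an exponential moment, so it is determined by its moments. Equal profiles therefore give $\Psi_{\tilde b}=\Psi_b$ almost everywhere.

Since $d_1<\infty$, we have $\int\tilde b(v)e^{-v}dv<\infty$. For $\tau$ in a compact subset of $(0,\infty)$, the integrand defining $\Psi_{\tilde b}$ is at most $C(1+\tilde b(v))e^{-v}$. Hence $\Psi_{\tilde b}$ is continuous. The same holds for $\Psi_b$, so they agree everywhere. $\blacksquare$

### A.2 Proof of Proposition 3.1

We need a measure with prescribed medians. Barnes, Dytso, and Poor (2025) constructed priors with prescribed posterior medians under Poisson noise by solving finite systems and passing to a limit. We follow that plan for a continuously indexed family, with the growth bound needed here.

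For a measure $\Omega$, write

$$
Z(v)=\int e^{-\tau/v}\,\Omega(d\tau),\qquad \Omega_v(d\tau)=Z(v)^{-1}e^{-\tau/v}\,\Omega(d\tau).
$$

**Lemma A.1.** *Let $M:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\limsup_{v\to\infty}M(v)/v^2<1$. There is a nonzero measure $\Omega$ on $(0,\infty)$ such that $\int_0^\infty Z(v)e^{-v}dv<\infty$ and $M(v)$ is the unique median of $\Omega_v$ for all but countably many $v$.*

**Proof.** *Finitely many medians.* Fix $0<v_1<\dots<v_q$, and put $\tau_0=0$ and $\tau_i=M(v_i)$. Define

$$
c_1=1,\qquad c_{i+1}=c_i\,e^{-\tau_i(1/v_i-1/v_{i+1})},\qquad e_{j,i}=c_i\,e^{-\tau_j/v_i},
$$

and set $e_{j,0}=e_{j,q+1}=0$. For $1\le i<q$,

$$
e_{j,i+1}/e_{j,i}=\exp\big((\tau_j-\tau_i)(1/v_i-1/v_{i+1})\big).
$$

We can therefore define a continuous-time Markov chain on $\{0,\dots,q\}$ whose jump rate from $j$ to $l$ is $e_{j,l}-e_{j,l+1}\ge0$ for $l>j$, and $e_{j,l+1}-e_{j,l}\ge0$ for $l<j$. Its total rate from $j$ across the cut between $i-1$ and $i$ is $e_{j,i}$. A stationary distribution $\omega$ balances the flow across every cut, so

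$$
\sum_{j<i}\omega_je^{-\tau_j/v_i}=\sum_{j\ge i}\omega_je^{-\tau_j/v_i}.
$$

For $\Omega=\sum_j\omega_j\delta_{\tau_j}$, each $M(v_i)$ is thus a median of $\Omega_{v_i}$.

*Passing to the limit.* If $M(v')$ is a median of $\Omega_{v'}$ and $v<v'$, restricting the integral for $Z(v)$ to $[0,M(v')]$ gives

$$
Z(v')\le2Z(v)\exp\big(M(v')(1/v-1/v')\big). \tag{4}
$$

Apply the finite construction to sets that contain $1$ and increase to the positive rationals, normalizing by $Z(1)=1$. By (4) and monotonicity, $Z(v)$ stays bounded along this sequence for each $v$. Also $\int_{\tau>T}e^{-\tau/v}d\Omega\le e^{-T/(2v)}Z(2v)$.

A subsequence therefore converges vaguely to a measure $\Omega$ on $[0,\infty)$ with $Z(1)=1$, and all the tilted measures converge weakly. The median property passes to weak limits. Hence $M(v)$ is a median of $\Omega_v$ at every rational $v$, and then at every continuity point of $M$.

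There is no atom at $0$. Otherwise $\Omega_v(\{0\})\to1$ as $v\to0$, which contradicts $M(v)>0$.

*Growth.* Choose $\beta<1$ with $M(v)\le\beta v^2$ for large $v$, and a rational $\rho>1$ with $\beta\rho^2<1$. For large $j$, (4) gives

$$
Z(\rho^{j+1})\le2Z(\rho^j)\exp\big(\beta\rho(\rho^{j+1}-\rho^j)\big).
$$

Iteration and monotonicity yield $Z(v)\le Cv^Ce^{\beta\rho^2v}$ for $v\ge1$. This proves integrability.

*Uniqueness of the median.* If $\Omega_v$ has two medians, some rational $T$ satisfies

$$
\int_{\tau>T}e^{-(\tau-T)/v}\,d\Omega=\int_{\tau\le T}e^{(T-\tau)/v}\,d\Omega>0 .
$$

The left side strictly increases in $v$ and the right side does not increase. Each $T$ thus accounts for at most one $v$. $\square$

To prove the proposition, take $M(v)=v\,m(b(v))$, which is positive and nondecreasing. Since $n(b(v))=v$ and $b(v)\to\infty$, the hypothesis gives $\limsup M(v)/v^2<1$. It also gives $b(v)\le Cm(b(v))=O(v)$.

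Let $\Omega$ be as in Lemma A.1. For measurable $g\ge0$, Tonelli's theorem gives

$$
\int\Psi_g\,d\Omega=\int_0^\infty Z(v)e^{-v}\,\mathbb E_{\tau\sim\Omega_v}|a(\tau/v)-g(v)|\,\frac{dv}v. \tag{5}
$$

For almost every $v$, the unique median of $a(\tau/v)$ is $a(M(v)/v)=b(v)$. This value is the unique minimizer of the inner expectation. Comparing with $g=0$, using $a(u)\le Cu$, and integrating by parts in $v$, we obtain

$$
\int\Psi_b\,d\Omega\le C\int\!\!\int_0^\infty\frac\tau{v^2}e^{-\tau/v}e^{-v}\,dv\,\Omega(d\tau)=C\int_0^\infty Z(v)e^{-v}\,dv<\infty .
$$

If $\tilde b$ has the same profile, Lemma 2.1 shows that it attains the same finite value in (5). Therefore $\tilde b=b$ almost everywhere. $\blacksquare$

### A.3 Proof of Proposition 3.2

Rescale time so that $\lambda_1=1$ and $a(u)=u$. Put $\kappa=\lambda_2^{-1/2}>1$ and $\kappa_0=\nu(0)^{-1/2}$. The rate $\nu$ is uniformly continuous and lies between two positive constants.

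Step 2 differentiates an equation with a sign kernel to obtain a positive kernel. This device appears in Letac, Mattner, and Piccioni (2017). The Gaussian convolution equation that arises as the limit in Step 3 is also studied by Barnes et al. (2024).

**Step 1: Coordinates.** Parametrize time by $r=\sqrt{t\,n(t)}$ and set $\eta(r)=1/n(t)$. Let $\rho=-r\eta'/\eta$, which equals $2t\nu/(n+t\nu)$. Then

$$
t=r^2\eta,\qquad n(t)=\frac1\eta,\qquad \nu(t)=\frac{\rho}{(2-\rho)\,r^2\eta^2}, \tag{6}
$$

and

$$
c\le r\eta\le C,\qquad c\le\rho\le2-c. \tag{7}
$$

Moreover, $r\eta\to\kappa_0$ as $r\to0$, while $r\eta\to\kappa$ and $\rho\to1$ as $r\to\infty$. Conversely, any $C^1$ function $\tilde\eta$ on $(0,\infty)$ satisfying bounds of the form (7) defines a rate through (6). That rate is continuous on $(0,\infty)$ and lies between positive constants. Distinct functions give distinct rates.

We have $\Psi_b(s^2)=\int|s^2-vb(v)|\,e^{-s^2/v-v}v^{-2}dv$ and

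$$
|s^2-vb(v)|=s^2+\int_0^\infty\operatorname{sgn}(r-s)\,\mathbf 1\{1/v<\eta(r)\}\,2r\,dr .
$$

Substituting $\alpha=1/v$ gives

$$
\Psi_{\tilde b}(s^2)-\Psi_b(s^2)=\int_0^\infty\operatorname{sgn}(r-s)\,2r\int_{\eta(r)}^{\tilde\eta(r)}e^{-s^2\alpha-1/\alpha}\,d\alpha\,dr. \tag{8}
$$

Define

$$
\Lambda(s)=\int_0^s2w\,\eta(w)\,dw,\qquad D(s,r)=\int_s^r2w\big(\eta(w)-\eta(r)\big)\,dw,
$$

$$
p(r)=\frac{\exp\big(r^2\eta(r)+1/\eta(r)-\Lambda(r)\big)}{r\eta(r)} .
$$

As $r\to\infty$, we have $\log p(r)=-(\kappa-1/\kappa+o(1))r$. Since $\kappa>1$, there is a $\gamma>0$ with

$$
p(r)\le Ce^{-2\gamma r},\qquad |rp'(r)|\le C(1+r)p(r). \tag{9}
$$

This is the only place where $\lambda_2<\lambda_1$ is used.

We seek $\tilde\eta=\eta(1+pf)$. Writing $\varepsilon=p(r)w$, set

$$
H(s,r,w)=\exp\Big(-D(s,r)-s^2\eta(r)\varepsilon+\frac{\varepsilon}{(1+\varepsilon)\eta(r)}\Big),
$$

$$
\Xi_f(s)=\int_0^\infty\operatorname{sgn}(r-s)\int_0^{f(r)}H(s,r,w)\,dw\,dr .
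$$

The substitution $\alpha=\eta(r)(1+\varepsilon)$ shows that the right side of (8) equals $2e^{-\Lambda(s)}\Xi_f(s)$. It suffices to solve $\Xi_f\equiv0$ with $\tilde\eta$ a $C^1$ function satisfying (7).

**Step 2: A differentiable equation.** For $A>0$, let $X_A$ be the Banach space of continuous $f$ on $[0,\infty)$ with $e^{-A\sqrt r}f(r)\to0$, normed by $\|f\|=\sup e^{-A\sqrt r}|f(r)|$. In this step and in Step 5, constants may depend on $A$.

Put $z=(r-s)/\sqrt r$, so that $|z|\ge|\sqrt r-\sqrt s|$ and $s/\sqrt r=\sqrt r-z$. From (7), which gives $-\eta'\asymp r^{-2}$, we obtain

$$
s|\eta(s)-\eta(r)|\asymp\frac{|z|}{\sqrt r},\qquad D(s,r)\asymp z^2,\qquad s^2\eta(r)+\frac1{\eta(r)}\le C(r+z^2). \tag{10}
$$

Restrict to $|w|\le\delta e^{A\sqrt r}$ with $\delta$ small. Then $|\varepsilon|\le C\delta e^{-\gamma r}$, so (10) gives $H\le Ce^{-cz^2}$. Let

$$
J=\tfrac12\partial_sH=s\big(\eta(s)-\eta(r)(1+\varepsilon)\big)H .
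$$

Then $|J|/H\le C(1+|z|)/\sqrt r$, and

$$
\partial_wJ=p(r)\Big[-s\eta(r)H+\Big(\frac1{(1+\varepsilon)^2\eta(r)}-s^2\eta(r)\Big)J\Big],\qquad
s\,\partial_sJ=J+s^2\eta'(s)H+\frac{2sJ^2}H .
$$

With $\Gamma(s,r)=r^{-1/2}e^{-c(\sqrt r-\sqrt s)^2}$, it follows that

$$
|J|\le C\Gamma,\qquad|\partial_wJ|\le Ce^{-\gamma r}\Gamma,\qquad H+|s\,\partial_sJ|\le C(1+r)\Gamma. \tag{11}
$$

On the diagonal, $H_0(s,w)=H(s,s,w)$ satisfies, by (7) and (9),

$$
H_0\asymp1,\qquad|\partial_wH_0|\le Ce^{-\gamma s},\qquad|s\,\partial_sH_0|\le C. \tag{12}
$$

For $\|f\|<\delta$, define

$$
F(f)(s)=\int_0^{f(s)}H_0(s,w)\,dw-S_f(s),\qquad
S_f(s)=\int_0^\infty\operatorname{sgn}(r-s)\int_0^{f(r)}J(s,r,w)\,dw\,dr .
$$

At $s=0$ we use the limits $H_0(0,w)=1$ and $J(0,r,w)=\kappa_0H(0,r,w)$.

In the variables $\sqrt s$ and $\sqrt r$, integration against $\Gamma$ is a Gaussian convolution, so it is bounded on $X_A$. Dominated convergence shows that $F(f)\in X_A$. Since $e^{-\gamma r+A\sqrt r}$ is bounded, the estimates on $\partial_wJ$ and $\partial_wH_0$ show that $F$ is Fréchet differentiable with Lipschitz derivative. We have $F(0)=0$ and $F'(0)=I-K$, where $K$ has the nonnegative kernel

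$$
K(s,r)=s|\eta(s)-\eta(r)|\,e^{-D(s,r)}=\tfrac12\big|\partial_se^{-D(s,r)}\big|. \tag{13}
$$

By (11), $\Xi_f$ is continuous on $[0,\infty)$ and can be differentiated for $s>0$. This gives

$$
\Xi_f'=-2F(f),\qquad F(f)(0)=f(0)-\kappa_0\,\Xi_f(0).
$$

Consequently $\Xi_f\equiv0$ whenever $f$ is a zero of

$$
\mathcal F(f)=\big(F(f),f(0)\big)\in X_A\times\mathbb R .
$$

**Step 3: The index is arbitrarily large.** We use the following theorem of Krein (1962). Let $j\in L^1(\mathbb R)$, and suppose that $1-\int j(h)e^{i\omega h}dh$ has no real zero. Then

$$
\phi\mapsto\phi-\int_0^\infty j(\cdot-\xi)\phi(\xi)\,d\xi
$$

is Fredholm on the space $C_0[0,\infty)$ of continuous functions vanishing at infinity. Its index is minus the winding number of that symbol as $\omega$ increases over $\mathbb R$.

In the coordinates $x=\sqrt s$ and $\xi=\sqrt r$, the kernel of $K$ is $\hat K(x,\xi)=2\xi K(x^2,\xi^2)$. By (10),

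$$
c|z|e^{-Cz^2}\le\hat K(x,\xi)\le C_1e^{-c(\xi-x)^2}, \tag{14}
$$

with constants independent of $A$. Since $-\eta'(r)\sim\kappa/r^2$,

$$
\hat K(x,x+h)\longrightarrow K_\infty(h)=4\kappa|h|e^{-4\kappa h^2}\qquad(x\to\infty).
$$

Identify $X_A$ with $C_0[0,\infty)$ by $f\mapsto e^{-Ax}f(x^2)$. The difference kernel

$$
\big(\hat K(x,\xi)-K_\infty(\xi-x)\big)e^{A(\xi-x)}
$$

is continuous in $x$ as an element of $L^1(d\xi)$, and tends to zero in that norm as $x\to\infty$. Both facts follow from (14) and dominated convergence. By the Arzelà–Ascoli theorem, it defines a compact operator.

Thus $I-K$ is a compact perturbation of the Wiener–Hopf operator with $j(h)=K_\infty(h)e^{-Ah}$. The symbol of that operator is $\sigma(-A+i\omega)$, where integration by parts gives

$$
\sigma(\zeta)=1-\int_{\mathbb R}K_\infty(h)e^{\zeta h}\,dh
=-\frac{\sqrt\pi\,\zeta}{4\sqrt\kappa}\,e^{\zeta^2/(16\kappa)}\operatorname{erf}\Big(\frac\zeta{4\sqrt\kappa}\Big).
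$$

The function $\sigma$ is even and entire. By the Riemann–Lebesgue lemma, it tends to $1$ as $|\operatorname{Im}\zeta|\to\infty$, uniformly in each vertical strip. It therefore has a finite number $N_A$ of zeros in $|\operatorname{Re}\zeta|<A$, counted with multiplicity. The error function has infinitely many complex zeros (DLMF, §7.13(i)), so $N_A\to\infty$.

Choose $A$ with no zero on $|\operatorname{Re}\zeta|=A$. By evenness, the winding numbers along the two upward-oriented boundary lines are opposite. The argument principle then shows that the winding number along the left line is $-N_A/2$. Hence $I-K$ is Fredholm of index $N_A/2$, and $\mathcal F'(0)$ is Fredholm of index $N_A/2-1$.

**Step 4: $\mathcal F'(0)$ is onto for large $A$.** As $s$ increases, $e^{-D(s,r)}$ rises to $1$ at $s=r$ and then falls to $0$. By (13),

$$
\int_0^\infty K(s,r)\,ds=1-\tfrac12e^{-D(0,r)}=1-\frac{K(0,r)}{2\kappa_0}. \tag{15}
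$$

Let $\phi\ge0$ be continuous with compact support in $[0,\infty)$, and put $U=\sum_{i\ge0}K^i\phi$. By (15),

$$
\int K^{i+1}\phi=\int K^i\phi-\frac{(K^{i+1}\phi)(0)}{2\kappa_0}.
$$

Summing over $i$ shows that $U(0)<\infty$. Since $U=\phi+KU$ and $K(0,\cdot)$ is positive and continuous, $U$ is integrable on compact subsets of $(0,\infty)$.

Write $I_j=\int_j^{j+1}U(x^2)\,dx$. We have $I_1\le CU(0)$. For $x\in[j,j+\frac12]$ and $\xi\in[j+1,j+2]$, we have $z\in[\frac12,4]$, so $\hat K(x,\xi)\ge c$. The inequality $U\ge KU$ now gives $I_j\ge cI_{j+1}$. Therefore

$$
I_j\le Ce^{A_0j}\,U(0)\qquad(j\ge1), \tag{16}
$$

where $C$ and $A_0>0$ are independent of $\phi$ and $A$.

To bound $U$ near zero, let $x_0=1/(2C_1)$. Let $B$ be the maximum on $[0,x_0^2]$ of any partial sum of the series for $U$. By (14),

$$
B\le\max\phi+\tfrac12B+C_1\sup_{x\le x_0}\int_{x_0}^\infty e^{-c(\xi-x)^2}U(\xi^2)\,d\xi .
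$$

The last term is finite by (16) and local integrability, so $U$ is bounded near zero. It follows from $U=\phi+KU$, (14) and (16) that $U$ is continuous and is $O(e^{A_0\sqrt s})$.

For $A>A_0$, we thus have $U\in X_A$, and the range of $\mathcal F'(0)$ contains $(\phi,U(0))$. Choose $0\le\phi_j\le1$ equal to $1$ for $\sqrt s\in[j,j+1]$ and supported where $\sqrt s\in[j-1,j+2]$. For the corresponding sum $U_j$, (16) gives $U_j(0)\ge ce^{-A_0j}$, while $\|\phi_j\|\le e^{-A(j-1)}$. Hence

$$
\big(\phi_j/U_j(0),\,1\big)\to(0,1).
$$

The range is closed by Step 3, so it contains $(0,1)$. It then contains $(\phi,0)$ for all continuous compactly supported $\phi$. These are dense in $X_A$, which proves surjectivity.

**Step 5: The solutions are rates.** Take $A>A_0$ as in Step 3, with $N_A/2-1\ge q$. By the implicit function theorem, the zeros of $\mathcal F$ near $0$ form a $C^1$ manifold of dimension $N_A/2-1$. Choose an injective $C^1$ family $f_\theta$ in it, indexed by a small ball in $\mathbb R^q$, with $f_0=0$.

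Let $f=f_\theta$. The function $S_f$ is $C^1$ on $(0,\infty)$, with

$$
S_f'(s)=-2\int_0^{f(s)}J(s,s,w)\,dw+\int_0^\infty\operatorname{sgn}(r-s)\int_0^{f(r)}\partial_sJ\,dw\,dr .
$$

By (11), $|sS_f'(s)|\le C\|f\|(1+s)e^{A\sqrt s}$. Apply the scalar implicit function theorem to $\int_0^{f(s)}H_0(s,w)\,dw=S_f(s)$. By (12), $f$ is $C^1$ on $(0,\infty)$ and $|sf'(s)|$ obeys the same bound. Together with (9), this gives

$$
|pf|+|r(pf)'|\le C\|f\|e^{-\gamma r}. \tag{17}
$$

For small $\theta$, the function $\tilde\eta=\eta(1+pf)$ therefore satisfies bounds of the form (7) and defines a rate $\nu_\theta$. These rates are pairwise distinct. Since $\Xi_f\equiv0$, equations (8) and (3) show that they all have the profile of $\nu$.

By (6) and (17),

$$
\big|\nu_\theta(r^2\tilde\eta)-\nu(r^2\eta)\big|\le C\|f\|e^{-\gamma r},\qquad|r^2\tilde\eta-r^2\eta|\le C\|f\| .
$$

Thus $\nu_\theta(t)\to\lambda_2$ as $t\to\infty$, and uniform continuity of $\nu$ gives $\sup|\nu_\theta-\nu|\to0$ as $\theta\to0$. Finally, changing $\theta$ to $\theta'$ moves both $r^2\tilde\eta$ and $1/\tilde\eta$ by at most $C\|f_\theta-f_{\theta'}\|$. The rates are uniformly bounded, so the cumulative rates depend continuously on $\theta$. $\blacksquare$

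### A.4 Proof of Proposition 3.3

Rescale so that $\lambda=1$. Let $b$ be the inverse cumulative rate of a competitor with the same profile, and put

$$
h(v)=b(v)-v,\qquad E(s,v)=e^{-(v-s)^2/v}.
$$

We have $\partial_vE=(s^2/v^2-1)E$ and $\int_0^\infty|\partial_vE|\,dv=2$ for $s>0$. Lemma 2.1 therefore gives

$$
\int_0^\infty\Big|\frac{s^2}v-b(v)\Big|E\,\frac{dv}v=\int_0^\infty\Big|\frac{s^2}v-v\Big|E\,\frac{dv}v=2\qquad(s>0). \tag{18}
$$

We must show that $h=0$ almost everywhere.

**Step 1: Preliminary bounds.** Letting $s\to0$ in (18), Fatou's lemma gives $\int_0^1|h(v)|\,dv/v<\infty$.

Let $s\ge4$. By monotonicity, $b(v)-s^2/v\ge h(s)$ on $[s,s+\sqrt s]$, and $s^2/v-b(v)\ge-h(s)$ on $[s-\sqrt s,s]$. On both intervals $E\ge e^{-2}$. Hence (18) gives $|h(s)|\le C\sqrt s$.

Subtracting the two integrals in (18) yields $L+Q=0$, where

$$
L(s)=\int_0^\infty\operatorname{sgn}(v-s)\,h(v)\,E\,\frac{dv}v,\qquad
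Q(s)=2\int_0^\infty\Big(\operatorname{sgn}(v-s)\Big(\frac{s^2}v-b(v)\Big)\Big)_+E\,\frac{dv}v\ge0 .
$$

**Step 2: A square-integrability bound.** We use a test-function argument in the manner of Mitidieri and Pohozaev (2001). Let $0<\epsilon\le1/4$. Constants below are independent of $\epsilon$.

For fixed $v$, the integrand of $Q$ is supported on the values of $s$ between $v$ and $\sqrt{vb(v)}$. There $|s-v|\le|h(v)|$. If $v\ge v_0$ with $v_0$ large, Step 1 gives $E\ge c$ and $s\le3v/2$ on this interval. Substituting $u=s^2/v$, for which $du\le3\,ds$, we obtain

$$
\int_0^\infty Q(s)e^{-\epsilon s}\,ds\ge cI_\epsilon,\qquad I_\epsilon=\int_{v_0}^\infty h(v)^2e^{-3\epsilon v/2}\,\frac{dv}v<\infty .
$$

On the other hand,

$$
\int_0^\infty\operatorname{sgn}(v-s)E\,e^{-\epsilon s}\,ds
=e^{-\epsilon v}\Big[\int_0^v2\sinh(\epsilon x)e^{-x^2/v}dx-\int_v^\infty e^{-\epsilon x-x^2/v}dx\Big].
$$

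Using $\sinh y\le ye^y$ and $\epsilon x\le x^2/(2v)+\epsilon^2v/2$, the absolute value of this expression is at most $2\epsilon ve^{-7\epsilon v/8}+e^{-v}$.

Fubini's theorem applies to $\int Le^{-\epsilon s}ds$, by Step 1 and the bound $\int_0^\infty Ee^{-\epsilon s}ds\le\sqrt{\pi v}\,e^{-\epsilon v/2}$. Since $Q=-L$, the Cauchy–Schwarz inequality gives

$$
cI_\epsilon\le C+2\epsilon\int_{v_0}^\infty|h(v)|e^{-7\epsilon v/8}\,dv\le C+8\sqrt{I_\epsilon}.
$$

Letting $\epsilon\to0$ shows that $\int_{v_0}^\infty h^2\,dv/v<\infty$. Consequently

$$
f(v)=\int_0^vh(w)\,\frac{dw}w
$$

is continuous on $[0,\infty)$ and is $O(\sqrt{\log v})$ at infinity.

**Step 3: A minimum principle.** Let $R(s,v)=\frac12|\partial_vE(s,v)|$. For $s>0$ this is a probability density in $v$, and we also write $R$ for the corresponding integral operator. Integration by parts on each side of $v=s$ gives $L=2(Rf-f)$. Hence $Rf\le f$ on $(0,\infty)$.

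One can sample from $R(s,\cdot)$ by drawing a standard exponential variable $T$ and choosing either root of $(v-s)^2/v=T$ with probability $1/2$. The roots have product $s^2$ and sum $2s+T$. For $\psi(v)=\log v-1/v$, it follows that

$$
R\psi(s)=\psi(s)-\frac1{2s^2}.
$$

The negative part satisfies $\psi_-(v)\le(2/v)\mathbf 1\{v<2\}$. For $s\ge4$, therefore,

$$
R\psi_-(s)\le s^2\int_0^2v^{-3}e^{-s^2/(4v)}\,dv=o(s^{-2}).
$$

Thus there is an $s_0$ such that $R\psi_+(s)<\psi_+(s)$ for all $s\ge s_0$.

For $\delta>0$, the function $f+\delta\psi_+$ is continuous on $[0,\infty)$ and tends to infinity. Its minimum cannot occur at $s\ge s_0$, because there it strictly exceeds its $R$-average. Hence $f+\delta\psi_+\ge\min_{[0,s_0]}f$ everywhere. Letting $\delta\to0$ shows that $f$ attains its global minimum at some $s_*\in[0,s_0]$.

As $s\downarrow s_*$,

$$
0\le\int_0^\infty\big(f(v)-f(s_*)\big)R(s,v)\,dv\le f(s)-f(s_*)\to0 .
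$$

The limit $R(s_*,v)$ is positive for $v\ne s_*$. This includes the case $s_*=0$, where it equals $e^{-v}/2$. By Fatou's lemma, $f$ is constant. Therefore $h=0$ almost everywhere. $\blacksquare$
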